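\documentclass[aps,reprint,onecolumn,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\sv}[1]{|#1\rangle_{\rm s}}
\newcommand{\coh}[1]{|#1\rangle_{\rm c}}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Laser light and a quantum receiver reproduce any reservoir computer\\ with lossy data gates at asymptotically equal photon cost}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Whether squeezing, entanglement or non-Gaussian light lowers the photon budget of a reservoir computer is usually tested one benchmark at a time. We treat all tasks together, for machines whose data enter through $G$ gates of transmission at most $\eta<1$. Lossy modulators and pump-phase elements with lossy ports are of this kind. Suppose such a machine loses at most $\Lambda$ photons at its gates, except with probability $\delta_0$. Then, at fixed $\eta$, its output is reproduced on every input, within trace distance $\delta_0+\delta$, from $(1+\epsilon)\Lambda+O(\epsilon^{-2}G\log[(\Lambda+G)/\delta])$ laser photons. The laser light is recirculated through the gates by otherwise ideal linear optics and passed to an input-independent quantum receiver. The leading coefficient one is optimal. With per-gate budgets and a single pass, the optimal coefficient is $(1-\eta)^{-2}$. The proof rests on an exact simulation of a lossy gate that consumes one squeezed vacuum per lost photon. For independent symbols and per-gate budgets, measuring each symbol separately retains the square of the machine's capacity on every bounded target, up to an additive error. For correlated symbols, separate measurement can cost polynomially more photons.
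\end{abstract}

\maketitle

\section{Introduction}

A quantum reservoir computer writes a classical time series into the dynamics of a quantum system and learns from measurements of the result~\cite{Fujii,Nokkala}. Its performance is limited by sampling noise~\cite{Hu}, so an optical implementation has to be judged at a stated photon budget. Squeezed-light reservoirs that carry the data in the phase of a parametric pump have been built~\cite{Paparelle}. Soh~\cite{Soh} showed that a conserved phase charge organizes the functions they can express, and that a classical-light twin expresses the same functions for generic masks when noise is ignored. That work leaves two questions open: whether entanglement gives a margin at finite budget, and whether non-Gaussian dynamics would give more. Both are cases of one question: \emph{on which tasks does quantum light save photons?}

Quantum metrology gives the answer for a single small parameter. A phase shifter of transmission $\eta$ yields Fisher information at most $4\eta/(1-\eta)^2$ per lost photon, whatever the strategy~\cite{Escher,DKG,DM}. Squeezed light approaches this value in one pass~\cite{Caves}. Multiple passes of laser light come within a constant of it~\cite{Birchall}, and a chain interferometer~\cite{KK} or a critically coupled cavity~\cite{Gorecki} closes the gap. There are related bounds for discriminating absorbing objects~\cite{MMP} and for tracking a random signal~\cite{Tracking}.

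These results do not settle the reservoir question. Fisher information compares neighboring inputs, whereas a reservoir evaluates global, highly nonlinear functions of a long record. For such tasks quantum probes can beat restricted conventional probes exponentially in the number of signal realizations~\cite{Mele,Kannan,Conlon}. A statement about every task requires a simulation of the whole machine.

Our central result is such a simulation (Theorem~\ref{thm:main}). Take any machine whose data enter only through lossy gates, with arbitrary size, nonlinearity, quantum memory, error correction and measurement. Laser light recirculating through the same gates, followed by a quantum receiver that does not know the input, reproduces its output state on every input. The ratio of the two photon budgets tends to one once the budget per gate is large compared with the logarithm of the total budget. With only a few photons per gate, the overhead is at most doubly logarithmic in the number of gates.

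In outline, the proof has three steps. First, a gate of complex transmission $\lambda$ is replaced exactly by a supply of two-mode squeezed vacua of parameter $\lambda$, one of which is used up each time a photon is lost. Second, a laser pulse that has crossed the gate is converted into many of these squeezed vacua, with exponentially small error. The conversion is most efficient when the gate is nearly opaque. Third, a cavity tuned by a rough estimate of $\lambda$ makes any gate look nearly opaque, and the squeezed vacua of the real and the apparent gate differ by a known unitary.

The first step belongs to the theory of programmable processors~\cite{NC}. Its closest antecedents are the probabilistic phase gate of Vidal, Masanes and Cirac~\cite{VMC} and {\AA}berg's reusable coherence~\cite{Aberg}. Gaussian channels have been programmed approximately under an energy constraint~\cite{GW}, and pure loss has been simulated exactly by teleportation in sectors of fixed photon number~\cite{Pirandola}. The cavity of the third step is the one known to be locally optimal~\cite{KK,Gorecki}. To our knowledge, the exact rule of one program per lost photon, and the resulting laser simulation for arbitrary tasks, are new.

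\section{Results}

\subsection{The machine and its twin}

\emph{Data gates.} A data gate $\mathcal G[\lambda]$ is a single-mode attenuator with complex amplitude transmission $\lambda$. It maps the coherent state $\coh{\alpha}$ to $\coh{\lambda\alpha}$. Its Kraus operator for the loss of $l$ photons is
\begin{equation}
K_l(\lambda)|N\rangle=\binom Nl^{1/2}\lambda^{N-l}(1-|\lambda|^2)^{l/2}\,|N-l\rangle .
\label{eq:kraus}
\end{equation}
A machine has $G$ gates. The transmission of gate $g$ is any function $\lambda_g(s)$ of the input record $s$ such that $|\lambda_g(s)|^2\le\eta_g$, where $0<\eta_g\le\eta<1$. We call $g$ a \emph{phase gate} if $|\lambda_g(s)|^2=\eta_g$ for all $s$.

\emph{Pump-phase encoding.} Let $\mathcal R_u$ be conjugation by $e^{iu\hat a^\dagger\hat a}$, and let $\mathcal L_\eta=\mathcal G[\sqrt\eta]$ be pure loss. An element pumped at phase $\theta$ acts as $\mathcal R_{\theta/2}\Phi\mathcal R_{-\theta/2}$, with $\Phi$ independent of $\theta$. For a squeezer this is the gauge identity of Ref.~\cite{Soh}. With loss at both ports,
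\begin{equation}
\mathcal L_{\eta_{\rm out}}\mathcal R_{\theta/2}\,\Phi\,\mathcal R_{-\theta/2}\mathcal L_{\eta_{\rm in}}
=\mathcal G\big[\sqrt{\eta_{\rm out}}\,e^{i\theta/2}\big]\;\Phi\;\mathcal G\big[\sqrt{\eta_{\rm in}}\,e^{-i\theta/2}\big].
\label{eq:pump}
\end{equation}
Each symbol therefore contributes two phase gates, each equivalent to a lossy phase modulator. The register of Ref.~\cite{Soh} has this form (Methods).

\emph{Reservoirs.} A \emph{reservoir} starts in an input-independent state and makes finitely many gate uses. Before, between and after them it applies arbitrary input-independent channels to the probe mode and a memory of any dimension. All shots of an experiment count as one run. The output $\rho(s)$ may be a quantum state or a classical record. A machine \emph{reproduces} the reservoir with error $\delta$ if its output is within trace distance $\delta$ of $\rho(s)$ for every $s$.

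\emph{Budgets.} Let $\ell_g$ be the number of photons lost at gate $g$ over the run. Its law is given by the probabilities of the Kraus branches in Eq.~\eqref{eq:kraus}. For integers $\Lambda$ and $L_g$, we say that the reservoir has
\begin{align*}
\text{\emph{budget} }(\Lambda;\delta_0)\quad&\text{if}\quad \Pr\nolimits_s\Big[\sum_g\ell_g>\Lambda\Big]\le\delta_0\ \text{ for all }s,\\
\text{\emph{gate budgets} }(L_g;\delta_0)\quad&\text{if}\quad \Pr\nolimits_s\big[\ell_g\ge L_g\text{ for some }g\big]\le\delta_0\ \text{ for all }s.
\end{align*}
At a phase gate, $\E\ell_g$ is $1-\eta_g$ times the mean number of photons sent in, counting every pass. Matching losses therefore means matching flux.

\emph{Twins.} A \emph{classical-light twin} is a reservoir in two parts. The \emph{front end} consists of laser pulses, passive linear optics, the gates, and heterodyne detection with feed-forward. The \emph{receiver} is an input-independent quantum processor that collects the front end's light and records. It can send back only classical requests for more light. Given the classical record, every state that enters a gate is thus a coherent state.

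The \emph{cost} of a twin is the sum of the mean photon numbers of its injected pulses, maximized over records. Local oscillators, which never meet a gate, are not counted. Since the optics is passive, the cost bounds the twin's mean loss at the gates.

\subsection{Simulation at equal photon cost}

\subsubsection{The structure lemmas}

For $|\lambda|<1$ write
\begin{equation}
\sv{\lambda}=\sqrt{1-|\lambda|^2}\sum_{j\ge0}\lambda^j|j\rangle,
\qquad
{}_{\rm s}\langle\lambda\sv{\lambda'}=\frac{\sqrt{(1-|\lambda|^2)(1-|\lambda'|^2)}}{1-\bar\lambda\lambda'} .
\label{eq:sv}
\end{equation}
With $j$ read as a number of photon pairs, this is the two-mode squeezed vacuum with $\tanh r=|\lambda|$ and pump phase $\arg\lambda$.

\begin{lemma}[One squeezed vacuum per lost photon]
\label{lem:exact}
There is a $\lambda$-independent protocol that acts on a probe, holds one copy of $\sv\lambda$, and draws further copies one at a time. It halts with probability one. For any state $\psi$ of the probe and a reference system, the branch in which it draws $l$ further copies has the unnormalized output $K_l(\lambda)\psi\otimes\sv\lambda$.
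\end{lemma}

The lemma needs no energy cutoff and has no error. The phase Fisher information of one copy with $|\lambda|^2=\eta$ is $4\eta/(1-\eta)^2$, which is the metrological limit per lost photon.

\begin{lemma}[From a laser pulse to squeezed vacua]
\label{lem:convert}
Let $0<a<1$, $b>0$, let $L\ge1$ be an integer, and put $A=(1+b)^2L/(1-a)^2$. There is one channel that, for every $\zeta$ with $|\zeta|^2\le a$, maps $\coh{\sqrt A\,\zeta}$ to within trace distance $\sqrt{2\tau}$ of $\sv\zeta^{\otimes L}$, where
\begin{equation}
\tau=\frac{a+b}{b(1-a)}\exp\Big[-\frac{b^3L}{3(a+b)}\Big].
\label{eq:tau}
\end{equation}
\end{lemma}

\begin{lemma}[One laser photon per squeezed vacuum]
\label{lem:cavity}
Let $0<\epsilon\le1$ and $0<\delta\le\frac12$, and let $L$ be an integer with
\begin{equation}
L\ge L_*(\epsilon,\delta):=\Big\lceil\frac{1200}{\epsilon^2(1-\eta)^2}\ln\frac8\delta\Big\rceil .
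\label{eq:Lstar}
\end{equation}
There is a twin of cost at most $(1+\epsilon)L$ that uses $\mathcal G[\lambda]$ to prepare $\sv\lambda^{\otimes L}$ with error $\delta$, for all $|\lambda|^2\le\eta$. It makes no requests and uses the gate $O\big(\epsilon^{-1}(1-\eta)^{-1}\ln(L/\delta)\big)$ times.
\end{lemma}

\noindent\emph{Complete proofs are given in the Supplementary Information.}

\subsubsection{Main theorem}

\begin{theorem}[Classical-light simulation]
\label{thm:main}
Consider any reservoir with $G$ data gates of transmission at most $\eta<1$. Let $0<\epsilon\le1$ and $0<\delta\le\frac12$.
\begin{itemize}
\item[\textbf{(I)}] \emph{(Exact reduction.)} An input-independent processor that draws copies of the states $\sv{\lambda_g(s)}$ on demand outputs exactly $\rho(s)$. The numbers of copies drawn have the joint law of $(\ell_g+1)_g$.

\item[\textbf{(II)}] \emph{(Equal cost.)} If the reservoir has budget $(\Lambda;\delta_0)$, it is reproduced with error $\delta_0+\delta$ by a twin of cost at most
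\begin{equation}
(1+\epsilon)\Big[\Lambda+G\,L_*\Big(\epsilon,\frac{\delta}{\Lambda+G}\Big)\Big].
\label{eq:main}
\end{equation}
If it has gate budgets $(L_g;\delta_0)$ with $L_g\ge L_*(\epsilon,\delta/G)$, the same error is reached without requests, at cost $(1+\epsilon)L_g$ for gate $g$.

\item[\textbf{(III)}] \emph{(Few photons.)} If the reservoir has budget $(\Lambda;\delta_0)$, it is reproduced with error $\delta_0+\delta$ by a twin of cost at most
\begin{equation}
(\Lambda+G)(1+\ln M),\qquad M=\Big\lceil\frac{2}{1-\eta}\ln\frac{\Lambda+G}{\delta}\Big\rceil .
\label{eq:few}
\end{equation}

\item[\textbf{(IV)}] \emph{(One pass.)} Suppose the reservoir has gate budgets $(L_g;\delta_0)$ with $L_g\ge108\,\epsilon^{-3}\ln\frac{8G^2}{\epsilon(1-\eta)\delta^2}$. Then it is reproduced with error $\delta_0+\delta$ by a twin that sends a single pulse, of at most $(1+\epsilon)L_g/(1-\eta_g)^2$ photons, once through each gate.
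\end{itemize}
\end{theorem}

Gate budgets can always be enlarged, so the conditions on $L_g$ amount to an additive logarithmic cost per gate. The error bounds hold input by input. They therefore carry over to every input distribution and every bounded loss function, including those of classification and sampling tasks.

\begin{proposition}[Both coefficients are optimal]
\label{prop:opt}
Fix $\eta$ and $c<1$. There is a sequence of reservoirs with one phase gate of transmission $\eta$, and budgets with $\Lambda\to\infty$ and $\delta_0\to0$, such that the following holds. Neither twins of cost $c\Lambda$, nor single-pulse, single-pass twins of cost $c\Lambda/(1-\eta)^2$, reproduce them with error tending to zero.
\end{proposition}

For phase gates and many photons per gate, the result reads as follows. If laser light may cross each gate only once, the largest saving in flux that quantum light can offer, over all tasks, is the factor $1/(1-\eta)$. If laser light may recirculate, the factor is one. What quantum light saves is the number of passes.

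\subsubsection{Receiver and resource corollaries}

The receiver in Theorem~\ref{thm:main} may act jointly on the light of all symbols. For independent symbols little is lost by forbidding this. Let $C(f)\in[0,1]$ be the capacity for a bounded real target $f$ of mean zero and variance one: one minus the least mean squared error over all readouts (Methods).

\begin{corollary}[Measure first, compute afterwards]
\label{cor:mtc}
Let $s_1,\dots,s_k$ be independent, and let each gate depend on one symbol. Fix $L_g\ge L_*(\epsilon,\delta/G)$. There is a single twin, of cost $(1+\epsilon)L_g$ at gate $g$, that measures the light of each symbol separately and keeps only the classical outcomes, such that
\begin{equation}
C_{\rm twin}(f)\ \ge\ C_{\rm res}(f)^2-8\|f\|_\infty^2(\delta_0+\delta)
\end{equation}
for every target $f$ and every reservoir on these gates with gate budgets $(L_g;\delta_0)$.
\end{corollary}

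Since $1-C^2\le2(1-C)$, the twin's mean squared error is at most twice the reservoir's, up to the additive term. For uniform phases the capacity bound becomes explicit.

\begin{corollary}[The price of charge]
\label{cor:charge}
Let $u_1,\dots,u_k$ be independent and uniform on the circle. Let each gate belong to one slot $t$, with $\lambda_g=\sqrt{\eta_g}\,e^{\pm iu_t}$. Assume gate budgets $(L_g;\delta_0)$, and let $V\ge\sum_{g\in t}L_g\eta_g/(1-\eta_g)^2$ for every $t$. For a target $f=\sum_m\hat f(m)e^{im\cdot u}$,
\begin{equation}
C_{\rm res}(f)\le\sum_m|\hat f(m)|^2\exp\Big[-\sum_t\min\Big\{\frac{m_t^2}{12V},\frac{(1-\eta)|m_t|}{8}\Big\}\Big]+4\|f\|_\infty^2\delta_0 .
\label{eq:charge}
\end{equation}
Conversely, heterodyne detection of one pulse $\coh{\sqrt\mu\,e^{iu_t}}$ per slot, with classical processing, attains mean squared error at most $\sum_m|\hat f(m)|^2\min\{1,\pi^2\|m\|_2^2/\mu\}$.
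\end{corollary}

Take $V\ge(1-\eta)^{-2}$ and $\delta_0\le1/32$. The sum in the exponent is then at least $\min\{\|m\|_2^2/(12V),\|m\|_2/(8\sqrt V)\}$. Capacity $\frac12$ on $\sqrt2\cos(m\cdot u)$ thus requires $V$ of order $\|m\|_2^2$, and heterodyne detection achieves it with $\mu$ of that order.

This prices the characters $e^{in\cdot\theta}$ of Ref.~\cite{Soh}, for Gaussian and non-Gaussian machines alike. Let the half-angles $\theta_t/2$ be independent and uniform. If a local oscillator is available at every slot, Eq.~\eqref{eq:pump} gives $u_t=\theta_t/2$ and $m=2n$.

Suppose instead that the current pump is the only phase reference until the final measurement. That is, the optical modes start in vacuum, slot $t$ applies $\mathcal R_{\theta_t/2}\Phi_t\mathcal R_{-\theta_t/2}$ with the rotations acting on all modes, and every mode then suffers loss. Adjacent rotations merge into gates of phase $u_t=(\theta_t-\theta_{t+1})/2$, with $\theta_{k+1}=0$. These phases are again independent and uniform, and $n\cdot\theta=2\sum_tQ_tu_t$, where $Q_t=n_1+\dots+n_t$ is the running charge. The necessary budgets per slot are therefore
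\begin{equation}
V\gtrsim\sum_tn_t^2\quad\text{with a reference},\qquad
V\gtrsim\sum_tQ_t^2\quad\text{without one}.
\end{equation}
For $e^{i(\theta_1+\dots+\theta_k)}$ these are of order $k$ and $k^3$.

\subsection{Correlated inputs need a joint receiver}

Independence cannot be dropped from Corollary~\ref{cor:mtc}. Call a reservoir \emph{slot-by-slot} if it treats the gates in order, uses any quantum strategy on each, and passes only classical information from one gate to the next. The following example adapts Simon's problem~\cite{Simon} to coherent states in the manner of Ref.~\cite{AL}.

\begin{proposition}[Polynomial gain from joint detection]
\label{prop:simon}
Let $k=2^d$ and $\lambda_t=\sqrt\eta\,e^{i\Delta x_t}$ with $x_t=\pm1$. There is a joint law of $x$ and a uniform label bit with these two properties.

\emph{(i)} One pulse of $A$ photons per gate, followed by displacements, an interferometer and click detectors, finds the label with error probability at most $k\big(e^{-k/16}+e^{-kA\eta\sin^2\Delta/4}\big)$.

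\emph{(ii)} A slot-by-slot reservoir with gate budgets $(L;1/20)$ that succeeds with probability $3/4$ must have $L\eta\sin^2\Delta\ge(1-\eta)^2/(9\sqrt k)$.
\end{proposition}

At fixed $\eta$ the two budgets differ by a factor of order at least $\sqrt k/\ln k$. The gain comes from interference across time, and laser light achieves it.

\section{Discussion}

\paragraph*{The finite-budget question.}
Consider lossy pump-phase reservoirs with many photons per symbol. Neither entanglement in the loop nor non-Gaussianity of the circulating light gives a leading-order saving over the best twin in the sense defined here. The particular twin of Ref.~\cite{Soh} is a different machine, and we make no prediction about the margin over it.

\paragraph*{Scope of the claims.}
The theorem counts photons at the data gates. The receiver contains the reservoir's own input-independent operations, so we claim no saving in hardware or computation. The twin is charged for the loss of the gates and for no other imperfection. If noise elsewhere is unavoidable for both machines, the theorem still bounds the reservoir, but it no longer compares equal hardware.

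Equation~\eqref{eq:pump} needs loss at both ports. It does not cover error correction acting continuously inside a pumped element, which can change the scaling~\cite{Gorecki}. Other encodings are covered only if they can be written with data gates. The exponential separations of Refs.~\cite{Mele,Kannan,Conlon} are consistent with our result, since the twin may spend extra passes and photons on each realization of the signal.

\paragraph*{What remains open.}
Every clause pays at least one squeezed vacuum per gate, so the theorem does not match costs when $\Lambda\ll G$. We do not know whether the factor $1+\ln M$ in clause (III) can be replaced by a constant. The numerical constants in $L_*$ have not been optimized.

\section{Methods}

\subsection{The squeezed-light register in gate form}

In each bin step of Ref.~\cite{Soh} (Sec.~S2 of its supplement), the head bin passes a feedback coupler, the oriented squeezer and an escape loss, in that order. The coupler is shown there to be a pure-loss channel. Equation~\eqref{eq:pump} applies with $\eta_{\rm in}=\eta_{\rm fb}$ and $\eta_{\rm out}=\eta_{\rm esc}$, and the mask phase is absorbed into $\Phi$. In that model the interferometer, transducer, detectors and feedback law do not depend on the input. A record of $k$ symbols thus gives $G=2k$ gates, each used once per addressed bin and per shot.

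\subsection{From shots to budgets}

Suppose a run consists of $B$ independent shots. Let the loss per shot at gate $g$ have mean at most $\bar\ell_g>0$ and an exponential moment bounded uniformly in $s$ and $g$. Bernstein's inequality and a union bound give gate budgets
\[
L_g=(1+\epsilon)B\bar\ell_g+O\big(\ln(2G/\delta_0)\big),
\]
where the implied constant depends on $\epsilon$, $\bar\ell_g$ and the moment bound. A zero-mean Gaussian register with bounded covariance, and a bounded number of bins per symbol, meets the moment condition by H\"older's inequality. The twin then needs the input record only once, in place of $B$ repetitions.

\subsection{Capacity}

We set $C(f)=1-\inf\E(\varphi-f(s))^2$, with the infimum over measurements on the output and real estimators $\varphi$. This bounds from above the capacity of a linear readout~\cite{Dambre,Hu}. Estimators can be clipped to $|\varphi|\le\|f\|_\infty$, so the squared error lies in $[0,4\|f\|_\infty^2]$. Hence
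\begin{equation}
|C_1(f)-C_2(f)|\le4\|f\|_\infty^2\,\delta
\label{eq:cont}
\end{equation}
whenever one machine reproduces another with error $\delta$.

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}\textbf{\large Supplementary Information}\end{center}

\section{Proof of Lemma~\ref{lem:exact}: the exact program}

\emph{Why it is true.} The pair number of $\sv\lambda$ is distributed like the number of photons transmitted before the next one is lost. The protocol reads successive copies as successive runs of transmitted photons, until the probe is exhausted. The geometric law has no memory, so the unread part of the last run is a fresh copy. Only the number of completed runs is measured, which preserves the coherence between photon numbers.

\smallskip\noindent\emph{Step 1: the stopping rule.} Let $N$ be the photon number of the probe. Let $j_1,j_2,\dots$ be the pair numbers of the copies, with $j_1$ belonging to the copy already held. For $l=0,1,2,\dots$, make the two-outcome projective measurement that asks whether
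\[
j_1+\dots+j_{l+1}\ge N-l .
\]
On ``no'', draw another copy and continue. On ``yes'', stop. The projectors are diagonal in the joint number basis, and $j_1+\dots+j_{l+1}+l$ increases with $l$. Stopping at $l$ is therefore the projection onto
\begin{equation}
j_1+\dots+j_l\ \le\ N-l\ \le\ j_1+\dots+j_{l+1}.
\label{eq:stop}
\end{equation}

\smallskip\noindent\emph{Step 2: recovering one copy.} On the subspace \eqref{eq:stop}, replace $j_{l+1}$ by $j'=j_1+\dots+j_{l+1}-(N-l)$. This map is injective on basis vectors and hence an isometry. For fixed $N,j_1,\dots,j_l$, the new label runs over all nonnegative integers. The amplitude of the $l+1$ copies factors as
\[
(1-|\lambda|^2)^{(l+1)/2}\lambda^{j_1+\dots+j_{l+1}}
=(1-|\lambda|^2)^{l/2}\lambda^{N-l}\cdot\sqrt{1-|\lambda|^2}\,\lambda^{j'} .
\]
Exactly $\binom Nl$ tuples of nonnegative integers satisfy $j_1+\dots+j_l\le N-l$. Let $|\Omega_{N,l}\rangle$ be their normalized uniform superposition. In this branch the protocol has so far acted as
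\[
|N\rangle\ \longmapsto\ \binom Nl^{1/2}(1-|\lambda|^2)^{l/2}\lambda^{N-l}\;|N\rangle|\Omega_{N,l}\rangle\otimes\sv\lambda ,
\]
with zero on the right if $N<l$.

\smallskip\noindent\emph{Step 3: erasing the runs.} For fixed $l$, the vectors $|N\rangle|\Omega_{N,l}\rangle$ with $N\ge l$ are orthonormal and do not depend on $\lambda$. Apply a channel that acts on their span as the isometry $|N\rangle|\Omega_{N,l}\rangle\mapsto|N-l\rangle$. By linearity and Eq.~\eqref{eq:kraus}, the branch outputs $K_l(\lambda)\psi\otimes\sv\lambda$. The halting probability is $\sum_l\|K_l(\lambda)\psi\|^2=1$.\done

\section{Proof of Lemma~\ref{lem:convert}: deconvolving a Poisson law}

\emph{Why it is true.} One phase-carrying pure state can be converted into another when its number distribution is that of the target convolved with a probability law~\cite{GS}. The asymptotic rate is the ratio of Fisher informations~\cite{GS,Marvian}. We need, in addition, an exponentially small error that is uniform in amplitude as well as phase. Dividing the Poisson generating function by the negative binomial one leaves
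\[
F(x)=e^{Ax}(1-x)^L=\sum_{j\ge0}w_jx^j .
\]
Its coefficients are Charlier polynomials up to positive factors. They change sign only in a region that carries exponentially little weight.

Put $R=(a+b)/(1+b)$ and $J=\lfloor AR^2\rfloor$. Then
\[
a<R<1,\qquad R-a=\frac{b(1-a)}{1+b},\qquad L=A(1-R)^2 .
\]

\smallskip\noindent\emph{Step 1: $w_j>0$ for $j\le J$.} Fix $j\le AR^2$. Let $c_n$ be the coefficient of $x^j$ in $F_n=e^{Ax}(1-x)^n$. The identity $xF_n'=A(F_n-F_{n+1})-n(F_{n-1}-F_n)$ gives
\[
Ac_{n+1}=(A+n-j)c_n-nc_{n-1}.
\]
We have $c_0>0$ and $c_1=(1-j/A)c_0\ge(1-R)c_0$. Suppose $1\le n\le L$ and $c_n\ge(1-R)c_{n-1}>0$. Then
\[
Ac_{n+1}\ge\Big(A-j-\frac{nR}{1-R}\Big)c_n\ge\big(A-AR^2-AR(1-R)\big)c_n=A(1-R)c_n .
\]
By induction, $w_j=c_L>0$.

\smallskip\noindent\emph{Step 2: the tail.} On the circle $x=Re^{i\phi}$,
\[
\ln|F(x)|=AR\cos\phi+\tfrac L2\ln(1-2R\cos\phi+R^2).
\]
The derivative with respect to $\cos\phi$ is $R(A-L/|1-x|^2)$. It is nonnegative because $|1-x|\ge1-R$. So $|F|\le F(R)$ on the circle, and Cauchy's estimate gives $|w_j|\le F(R)R^{-j}$.

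Let $y=|\zeta|^2\in(0,a]$; the case $y=0$ will be exact. Define $h(x)=\ln F(x)-AR^2\ln x$ on $(0,1)$. Since $J+1>AR^2$,
\[
\frac1{F(y)}\sum_{j>J}|w_j|y^j\le\frac{F(R)}{F(y)}\,\frac{(y/R)^{AR^2}}{1-a/R}=\frac{R}{R-a}\,e^{h(R)-h(y)} .
\]
Using $L=A(1-R)^2$,
\[
h'(x)=A-\frac L{1-x}-\frac{AR^2}x=-\frac{A(R-x)^2}{x(1-x)} .
\]
Therefore
\[
h(y)-h(R)\ge\int_a^R\frac{A(R-x)^2}{R(1-a)}\,dx=\frac{b^3L}{3(a+b)} .
\]
As $R/(R-a)=(a+b)/[b(1-a)]$, we obtain
\begin{equation}
\sum_{j>J}|w_j|y^j\le\tau F(y).
\label{eq:tail}
\end{equation}

\smallskip\noindent\emph{Step 3: the channel.} Put $W(y)=\sum_{j\le J}w_jy^j$ and
\[
|W_\zeta\rangle=W(y)^{-1/2}\sum_{j\le J}\sqrt{w_j}\,\zeta^j|j\rangle .
\]
For $m\ge0$, let $|e_m\rangle$ be the normalization of $\sum\sqrt{w_j}\,|j_1,\dots,j_L,j\rangle$, summed over $j_1+\dots+j_L+j=m$ with $j\le J$. These vectors are orthonormal and do not depend on $\zeta$. The channel applies the isometry $|m\rangle\mapsto|e_m\rangle$ and discards the last register.

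The isometry sends $\coh{\sqrt A\zeta}$ to $\sum_m\sqrt{p_m}\,e^{im\arg\zeta}|e_m\rangle$, where $p$ is Poisson with mean $Ay$. The target has the same form,
\[
\sv\zeta^{\otimes L}|W_\zeta\rangle=\sum_m\sqrt{q_m}\,e^{im\arg\zeta}|e_m\rangle .
\]
The two generating functions are
\[
\sum_mp_mz^m=\Big(\frac{1-y}{1-yz}\Big)^L\frac{F(yz)}{F(y)},\qquad
\sum_mq_mz^m=\Big(\frac{1-y}{1-yz}\Big)^L\frac{W(yz)}{W(y)} .
\]
The common factor generates a probability law, and convolution with it contracts the $\ell^1$ norm. By Step 1 and Eq.~\eqref{eq:tail},
\[
\|p-q\|_1\le\tau+\Big|\frac{W(y)}{F(y)}-1\Big|\le2\tau .
\]
The overlap of the two pure states is $\sum_m\sqrt{p_mq_m}\ge\sum_m\min(p_m,q_m)\ge1-\tau$. Their trace distance is thus at most $\sqrt{2\tau}$, and discarding a register does not increase it.\done

\section{Proof of Lemma~\ref{lem:cavity}: the resonant front end}

\emph{Why it is true.} Lemma~\ref{lem:convert} spends about $(1-a)^{-2}$ photons per copy, which is close to one for small $a$. A cavity around the gate replaces $\lambda$ by a M\"obius image $\zeta$, and $\zeta$ is small near critical coupling. The states $\sv\lambda$ are SU(1,1) coherent states~\cite{Perelomov}, so the same M\"obius map acts on them unitarily.

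Take $a=b=\epsilon/10$ and $A=(1+a)^2L/(1-a)^2$.

\smallskip\noindent\emph{Step 1: a rough estimate.} Send $A_0=\ln(3/\delta)/[a(1-\eta)^2]$ photons through the gate and heterodyne them. The outcome, divided by $\sqrt{A_0}$, is farther than $x$ from $\lambda$ with probability $e^{-A_0x^2}$. Let $\lambda_0$ be its projection onto the disk of radius $\sqrt\eta$, which can only be closer to $\lambda$. Except with probability $\delta/3$, we have $|\lambda-\lambda_0|\le\sqrt a\,(1-\eta)$. In that event
\[
\zeta:=\frac{\lambda-\lambda_0}{1-\bar\lambda_0\lambda}\qquad\text{satisfies}\qquad|\zeta|^2\le a .
\]

\smallskip\noindent\emph{Step 2: the cavity.} Put
\[
t_0=\sqrt{1-|\lambda_0|^2},\qquad T_0=\Big\lceil\frac{\ln(6\sqrt A/\delta)}{1-\eta}\Big\rceil,\qquad T=\lceil T_0/a\rceil,\qquad\gamma=\sqrt{A/T}.
\]
A loop pulse starts with amplitude $x_0=0$. In round $j=0,\dots,T_0+T-1$ it crosses the gate and then meets a fresh pulse of amplitude $\gamma$ on a beam splitter:
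\[
\begin{pmatrix}x_{j+1}\\y_j\end{pmatrix}=\begin{pmatrix}\bar\lambda_0&t_0\\t_0&-\lambda_0\end{pmatrix}\begin{pmatrix}\lambda x_j\\\gamma\end{pmatrix}.
\]
The matrix is unitary, and all modes remain in a product of coherent states. Solving the recursion gives the outgoing amplitudes
\[
y_j=\gamma\zeta-\gamma\,\frac{t_0^2\,\lambda\,(\bar\lambda_0\lambda)^j}{1-\bar\lambda_0\lambda}.
\]
Since $|\bar\lambda_0\lambda|\le\eta$ and $t_0^2/(1-|\lambda_0|)\le2$, we have $|y_j-\gamma\zeta|\le2\gamma\eta^j$.

Combine the last $T$ outputs into their uniform mode. Its amplitude differs from $\sqrt A\zeta$ by at most $2\sqrt A\,\eta^{T_0}\le\delta/3$. The trace distance between two coherent states is at most the distance between their amplitudes, so this mode is within $\delta/3$ of $\coh{\sqrt A\zeta}$.

\smallskip\noindent\emph{Step 3: conversion.} Apply Lemma~\ref{lem:convert}. Equations~\eqref{eq:tau} and \eqref{eq:Lstar} give $\tau\le3e^{-\epsilon^2L/600}\le3(\delta/8)^2$. We obtain $\sv\zeta^{\otimes L}$ with a further error $\sqrt{2\tau}\le\delta/3$.

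\smallskip\noindent\emph{Step 4: undoing the M\"obius map.} For two points $\lambda,\lambda'$ of the open unit disk, with images $\zeta,\zeta'$,
\[
1-\bar\zeta\zeta'=\frac{(1-|\lambda_0|^2)(1-\bar\lambda\lambda')}{(1-\lambda_0\bar\lambda)(1-\bar\lambda_0\lambda')} .
\]
Put $\omega(\lambda)=(1-\bar\lambda_0\lambda)/|1-\bar\lambda_0\lambda|$. By Eq.~\eqref{eq:sv}, the families $\sv\zeta$ and $\omega(\lambda)\sv\lambda$ have the same inner products. Both span a dense subspace. Hence a unitary that depends only on $\lambda_0$ maps the first family to the second. The receiver applies it to each copy, and the total error is at most $\delta$.

\smallskip\noindent\emph{Step 5: the cost.} The injected photons number
\[
A_0+(T_0+T)\gamma^2\le A_0+\frac{(1+a)^3}{(1-a)^2}\,L .
\]
By convexity, $(1+a)^3/(1-a)^2\le1+6.5a$ for $a\le0.1$. Equation~\eqref{eq:Lstar} gives $A_0\le\epsilon L/120$. The cost is thus at most $(1+\epsilon)L$. The gate is used $1+T_0+T$ times.\done

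\section{Proof of Theorem~\ref{thm:main}}
\label{sec:thm}

\emph{Clause (I).} Hold one copy of $\sv{\lambda_g}$ for each gate. Run the reservoir, replacing each gate use by the protocol of Lemma~\ref{lem:exact}. Each replacement applies the correct Kraus operator and leaves an uncorrelated copy for the next use. Every branch of the reservoir is therefore reproduced with its correct weight, and gate $g$ draws $\ell_g$ further copies.

\smallskip\noindent\emph{Truncation.} Stop the processor, and output a fixed state, as soon as it would exceed the budget. All branches within the budget are unchanged, and the others have total weight at most $\delta_0$. The truncated processor thus has error at most $\delta_0$. Under a budget $\Lambda$ it uses at most $\Lambda+G$ copies in total. Under gate budgets it is a channel applied to
\begin{equation}
\psi(s)=\bigotimes_g\sv{\lambda_g(s)}^{\otimes L_g}.
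\label{eq:product}
\end{equation}

\smallskip\noindent\emph{Imperfect supplies.} Suppose the processor makes at most $n$ requests on any branch. Suppose each request is answered by a freshly prepared state within $\delta'$ of the ideal one. Replace the ideal answers by the real ones, one at a time, in order of request. Which gate a request concerns is a classical variable, so each replacement changes the output by at most $\delta'$. The total change is at most $n\delta'$.

\smallskip\noindent\emph{Clause (II).} Supply copies in batches of $L=L_*(\epsilon,\delta')$ using Lemma~\ref{lem:cavity}, with $\delta'=\delta/(\Lambda+G)$. The receiver stores unused copies and requests a new batch for a gate when it needs one. A gate that draws $\ell_g+1$ copies needs $\lfloor\ell_g/L\rfloor+1$ batches. On every branch of the truncated processor there are therefore at most $\Lambda/L+G\le\Lambda+G$ batches. The error is at most $\delta_0+\delta$, and the cost is at most $(1+\epsilon)(\Lambda+GL)$.

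Under gate budgets, prepare the state \eqref{eq:product} with one batch of $L_g$ copies per gate, each with error $\delta/G$.

\smallskip\noindent\emph{Clause (III).} The identity $(1-x)^{-1}=\exp\sum_{m\ge1}x^m/m$ and Eq.~\eqref{eq:sv} show that the families
\[
\sv\lambda\qquad\text{and}\qquad\bigotimes_{m\ge1}\coh{\lambda^m/\sqrt m}
\]
have the same inner products. So a $\lambda$-independent channel maps the second to the first. The $m$th factor is a pulse of $1/m$ photons that has crossed the gate $m$ times.

Prepare the factors with $m\le M$ and leave the others in vacuum. This costs $\sum_{m\le M}1/m\le1+\ln M$. Since $M(1-\eta)\ge1$, the error per copy is at most
\[
\Big(\sum_{m>M}\frac{\eta^m}m\Big)^{1/2}\le\Big(\frac{\eta^M}{M(1-\eta)}\Big)^{1/2}\le e^{-(1-\eta)M/2}\le\frac\delta{\Lambda+G}.
\]
At most $\Lambda+G$ copies are requested, which gives Eq.~\eqref{eq:few}.

\smallskip\noindent\emph{Clause (IV).} Apply Lemma~\ref{lem:convert} to gate $g$ with $\zeta=\lambda_g$, $a=\eta_g$, $b=\epsilon/3$ and $L=L_g$. Then $(1+b)^2\le1+\epsilon$, and
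\[
\tau\le\frac4{\epsilon(1-\eta)}\,e^{-\epsilon^3L_g/108}\le\frac{\delta^2}{2G^2}.
\]
The state \eqref{eq:product} is thus prepared with error at most $\delta$.\done

\section{Proof of Proposition~\ref{prop:opt}}

\emph{Why it is true.} Squeezed-light interferometry~\cite{Caves} already extracts one program's worth of distinguishability from each lost photon.

Choose $c'$ with $c<c'<1$. Choose $r$ so large that $v=1-\eta+\eta e^{-2r}$ satisfies $1/v>c'/(1-\eta)$. Let $\alpha\to\infty$, and let the two inputs be $\lambda=\sqrt\eta\,e^{\pm i\Delta}$ with $\Delta=1/\alpha$.

The reservoir sends in a state of real mean amplitude $\alpha$, with its $P$ quadrature squeezed by $r$, and measures $P$ after the gate. Its loss has mean $(1-\eta)\alpha^2+O(1)$ and variance $O(\alpha^2)$. By Chebyshev's inequality, $\Lambda=\lceil(1-\eta)\alpha^2+\alpha^{3/2}\rceil$ is a budget with $\delta_0\to0$. In units of unit vacuum variance, the two outcome laws are Gaussian, with means tending to $\pm2\sqrt\eta$ and a common variance tending to $v$. Their root fidelity tends to
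\begin{equation}
e^{-2\eta/v}\ <\ e^{-2c'\eta/(1-\eta)}.
\label{eq:fid}
\end{equation}

Now take a twin of cost $c\Lambda$. Given its classical record, its loss ports hold coherent states. Its total loss is therefore a mixture of Poisson laws with means at most $c\Lambda$, and exceeds $c'\Lambda$ with probability $o(1)$. By Sec.~\ref{sec:thm}, its output is within $o(1)$ of a channel applied to $L=\lfloor c'\Lambda\rfloor+1$ copies. The overlap of these copies for the two inputs is
\begin{equation}
\Big(1+\frac{4\eta\sin^2\Delta}{(1-\eta)^2}\Big)^{-L/2},
\label{eq:overlap}
\end{equation}
which tends to $e^{-2c'\eta/(1-\eta)}$. For a single pass of $A\le c\Lambda/(1-\eta)^2$ photons, the overlap is $e^{-2\eta A\sin^2\Delta}\ge e^{-2c\eta/(1-\eta)}-o(1)$.

Root fidelity does not decrease under channels, and it is uniformly continuous in trace distance. In either case, reproduction with vanishing error would contradict Eq.~\eqref{eq:fid}.\done

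\section{Proofs of Corollaries~\ref{cor:mtc} and~\ref{cor:charge}}

\emph{Why they are true.} For independent symbols, the state \eqref{eq:product} is a product ensemble. Its square-root measurement is then a product measurement. That measurement is nearly optimal by the argument of Barnum and Knill~\cite{BK}, which Ref.~\cite{MLW} extends to squared error. We include the short argument.

\smallskip\noindent\emph{Step 1: the square-root measurement.} Write the state \eqref{eq:product} as $\psi(s)=\bigotimes_t\psi_t(s_t)$, and let $\pi=\bigotimes_t\pi_t$ be the input law. Define $\Psi h=\int h(s)\psi(s)\,d\pi$ on $L^2(\pi)$. Put $\bar\rho=\Psi\Psi^\dagger$, and let $\Psi=\bar\rho^{1/2}\mathsf U$ be the polar decomposition.

For bounded $h$, set $E_h=\mathsf UM_h\mathsf U^\dagger$, where $M_h$ is multiplication by $h$. On indicator functions this defines a measurement on the support of $\bar\rho$, with outcome $\hat s$. Since $\Psi$ is a tensor product over slots, so is $\mathsf U$, and the measurement acts on each slot separately.

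Let $\langle X,Y\rangle=\Tr(\bar\rho^{1/2}X^\dagger\bar\rho^{1/2}Y)$, a positive semidefinite form. We have
\[
\int f\,|\psi\rangle\langle\psi|\,d\pi=\Psi M_f\Psi^\dagger=\bar\rho^{1/2}E_f\bar\rho^{1/2},
\]
so $\E[f(s)h(\hat s)]=\langle E_f,E_h\rangle$ for real $f,h$. This expression is symmetric in $f$ and $h$, so $\hat s$ has law $\pi$. For the target $f$, put
\[
K=\E[f(s)f(\hat s)]=\langle E_f,E_f\rangle .
\]

\smallskip\noindent\emph{Step 2: comparison with all measurements.} Take any measurement on $\psi(s)$ with a bounded real estimator $\varphi$. Let $O$ be its first-moment operator. Then
\[
\E[f\varphi]=\langle E_f,O\rangle,\qquad\langle O,O\rangle\le\Tr(\bar\rho O^2)\le\E\varphi^2 .
\]
By Cauchy--Schwarz,
\[
\E(\varphi-f)^2\ge1-2\sqrt{K\,\E\varphi^2}+\E\varphi^2\ge1-K .
\]
The reservoir is within $\delta_0$ of a channel applied to $\psi(s)$, so Eq.~\eqref{eq:cont} gives
\begin{equation}
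C_{\rm res}(f)\le K+4\|f\|_\infty^2\delta_0 .
\label{eq:K}
\end{equation}

The estimator $Kf(\hat s)$ has mean squared error $1-K^2$. The twin prepares $\psi(s)$ slot by slot with total error $\delta$, by Lemma~\ref{lem:cavity}, and then measures $\hat s$. Hence
\[
C_{\rm twin}(f)\ge K^2-4\|f\|_\infty^2\delta\ge C_{\rm res}(f)^2-8\|f\|_\infty^2\delta_0-4\|f\|_\infty^2\delta .
\]
Neither the preparation nor the measurement depends on $f$ or on the reservoir. This proves Corollary~\ref{cor:mtc}.

\smallskip\noindent\emph{Step 3: uniform phases.} Equation~\eqref{eq:K} holds without any lower bound on $L_g$. In the setting of Corollary~\ref{cor:charge},
\[
\psi_t(u)=\sum_{j\in\mathbb Z}\sqrt{p_j}\,e^{iju}|e_j\rangle ,
\]
where the $|e_j\rangle$ are orthonormal and $p$ is the law of the signed sum of the pair numbers in slot $t$. The slot-$t$ factor of $\mathsf U$ sends $e^{-iju}$ to $|e_j\rangle$ when $p_j>0$, and to zero otherwise. It follows that
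\[
K=\sum_m|\hat f(m)|^2\prod_t\kappa_t(m_t),\qquad\kappa_t(m)=\sum_j\sqrt{p_jp_{j+m}} .
\]
For $0\le y\le(1-\eta)/4$, Cauchy--Schwarz and the moment generating function of the geometric law give
\[
\kappa_t(m)\le e^{-|m|y}\big(\E e^{2yj}\,\E e^{-2yj}\big)^{1/2}
=e^{-|m|y}\prod_{g\in t}(1-x_g)^{-L_g/2},\qquad x_g=\frac{4\eta_g\sinh^2y}{(1-\eta_g)^2}.
\]
In this range $\sinh^2y\le1.03y^2$ and $x_g\le0.26$, so $-\ln(1-x_g)\le x_g/0.74$. Therefore $\kappa_t(m)\le e^{-|m|y+3Vy^2}$. The choice $y=\min\{|m|/(6V),(1-\eta)/4\}$ gives $\kappa_t(m)\le e^{-|m|y/2}$. With Eq.~\eqref{eq:K}, this is Eq.~\eqref{eq:charge}.

\smallskip\noindent\emph{Step 4: heterodyne detection.} Let $\hat u_t$ be the argument of the heterodyne outcome. The errors $\xi_t=\hat u_t-u_t\in(-\pi,\pi]$ are symmetric, and independent of each other and of $u$. Each is distributed as $\arg(\sqrt\mu+Z)$, with $Z$ a standard complex Gaussian. Since $|\arg(\sqrt\mu+Z)|\le\pi|Z|/\sqrt\mu$, we have $\E\xi_t^2\le\pi^2/\mu$. Hence
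\[
\chi(m):=\E\cos(m\cdot\xi)\ge1-\frac{\pi^2\|m\|_2^2}{2\mu}.
\]
The estimator $\sum_m\hat f(m)\chi(m)e^{im\cdot\hat u}$ has mean squared error $\sum_m|\hat f(m)|^2[1-\chi(m)^2]$. The bound $1-\chi^2\le\min\{1,2(1-\chi)\}$ completes the proof of Corollary~\ref{cor:charge}.\done

\section{Proof of Proposition~\ref{prop:simon}}

\emph{Why it is true.} The label says whether the record has a hidden period. An interferometer detects the period with logarithmically many signal photons. A slot-by-slot machine must effectively learn two symbols that lie one period apart.

Index the slots by $\mathbb F_2^d$. Draw a uniform bit $U$ and, independently, a uniform nonzero $z\in\mathbb F_2^d$. If $U=1$, let $x$ be uniform. If $U=0$, let $x$ be uniform subject to $x_{t+z}=x_t$ for all $t$.

\smallskip\noindent\emph{Part (i).} Displace each pulse by $-\sqrt{A\eta}\cos\Delta$. This leaves amplitudes $i\nu x_t$, with $\nu^2=A\eta\sin^2\Delta$. Apply the Walsh--Hadamard interferometer. For $z'\ne0$, the output modes $y$ with $y\cdot z'=1$ receive a total mean photon number
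\[
\frac{k\nu^2}2\,(1-c_{z'}),\qquad c_{z'}=\frac1k\sum_tx_tx_{t+z'} .
\]
Answer $U=1$ exactly when the modes that click span $\mathbb F_2^d$.

If $U=0$, then $c_z=1$ and the answer is always correct. If $U=1$, each $c_{z'}$ is an average of $k/2$ independent signs. By Hoeffding's inequality it exceeds $\frac12$ with probability at most $e^{-k/16}$. When it does not, the modes with $y\cdot z'=1$ all stay dark with probability at most $e^{-k\nu^2/4}$. A union bound over $z'$ proves (i).

\smallskip\noindent\emph{Part (ii).} Apply Lemma~\ref{lem:exact} within each slot, with truncation at $L$ copies. We obtain a sequence of measurements on the states $\sv{\lambda_t}^{\otimes L}$, each chosen from the earlier outcomes. Their outcomes $Y_1,\dots,Y_k$ determine $U$ with probability at least $0.7$.

Put $q=4L\eta\sin^2\Delta/(1-\eta)^2$. If $q\ge1$ the claim holds, so assume $q<1$. By Eq.~\eqref{eq:overlap}, the two outcome laws of any one measurement have root fidelity $F\ge1-q/2$. We use the following strong data-processing inequality~\cite{PW}. For a Markov chain $U\to X\to Y$ with binary $X$, whose two conditional laws of $Y$ have root fidelity $F$,
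\[
I(U;Y)\le2(1-F)\,I(U;X).
\]

Let $S$ contain each slot independently with probability $q$. As in Ref.~\cite{PW}, we claim that
\[
I(U;Y_1,\dots,Y_k)\le I(U;x_S\mid S)
\]
for every joint law of $U$ and $x$. Use induction on $k$, and let $S'$ be $S$ without the first slot. Applying the induction hypothesis conditionally on $Y_1$,
\begin{align*}
I(U;Y_1,\dots,Y_k)&\le I(U;Y_1)+I(U;x_{S'}\mid Y_1,S')\\
&=I(U;x_{S'}\mid S')+I(U;Y_1\mid x_{S'},S')\\
&\le I(U;x_{S'}\mid S')+q\,I(U;x_1\mid x_{S'},S')=I(U;x_S\mid S).
\end{align*}

Since $U$ is independent of $(S,z)$, the last quantity is at most $I(U;x_S\mid S,z)$. Unless $S$ contains a pair $\{t,t+z\}$, the string $x_S$ is uniform under both labels. Such a pair occurs with probability at most $kq^2/2$, so the information is at most $kq^2/2$ bits.

By Fano's inequality, success probability $0.7$ requires more than $0.1$ bit. Thus $q\ge(5k)^{-1/2}$, which gives $L\eta\sin^2\Delta\ge(1-\eta)^2/(9\sqrt k)$.\done

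\end{document}
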